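# Bit Complexity and the Limits of Strongly-Polynomial Policy Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the length of the numbers generated by exact policy mirror descent (PMD) on Markov decision processes (MDPs) with a fixed discount factor. We construct $n$-state, two-action MDPs on which $k$ consecutive finite steps produce a probability that needs $\Omega(n/k)^{k-1}$ bits. The same instance works for every strongly convex Bregman distance and for all step sizes below a prescribed exponentially large bound, however they are chosen. Consequently, the advantage gap method of Ju and Lan, which was stated to be strongly-polynomial, generates numbers of length $n^{\Theta(\log n)}$ and does not run in polynomial time. We determine the constant in this exponent. More generally, under mild conditions on the step sizes, exact Euclidean PMD is strongly-polynomial if and only if it takes a policy iteration step every $O(1)$ iterations. Reductions from PosSLP give conditional lower bounds that do not depend on how numbers are stored. Finally, we show that rounding the iterates yields a strongly-polynomial PMD with no policy iteration steps and a smaller iteration bound.

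## 1. Introduction

An algorithm is strongly-polynomial if it meets two requirements [8]. Its number of arithmetic operations and comparisons must be polynomial in the number of input entries, and the numbers it computes must have length polynomial in the size of the input. Ye [21] proved that the simplex method and Howard's policy iteration are strongly-polynomial for Markov decision processes (MDPs) with a fixed discount factor, and his bounds were sharpened in [9, 19]. For these methods the second requirement comes for free, since every iterate is a deterministic policy.

Policy gradient methods move through randomized policies instead. Policy mirror descent (PMD) [14] converges linearly [10, 20], and its Euclidean version terminates finitely even with a constant step size, though at a time that depends on the numerical data [16]. Ju and Lan [11] removed this dependence by scaling the step size with their advantage gap function and inserting occasional policy iteration steps. They concluded that PMD meets both requirements [11, Corollary 3.11]. Nanda and Chen [17] later proved a bound of the same kind for dual-averaged policy iteration, whose iterates are again deterministic.

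The known limits on these methods concern the first requirement. For PMD with arbitrary step sizes, the rate $\gamma^k$ cannot be improved during a number of iterations proportional to the number of states [10]; see [2] for the average-reward case. When the discount factor may approach one, superpolynomial iteration counts are known for softmax policy gradient [15], for policy iteration on deterministic MDPs [22], and for path-following interior point methods [13]. Encoding length is treated explicitly in recent exact algorithms [5, 7], and it is a known obstacle for the sum-of-squares method [18]. We know of no lower bound on it for a policy gradient method.

There is reason to examine it. The argument in [11] observes that one PMD step maps a policy of polynomial size to a policy of polynomial size, and then applies induction. But the polynomial may change at each step, and the number of steps between two deterministic iterates is not bounded by a constant.

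In this paper, we show that this growth does occur, and that neither the Bregman distance nor a choice among moderate step sizes prevents it. Our main tool is a pair of states whose PMD update multiplies two advantages. With it, each iteration can raise a small number to a large power. For the method of [11], the worst-case length of an iterate on two-action MDPs of polynomial size is
$$
n^{(3\lceil 4/(1-\gamma)\rceil+o(1))\log_2 n}.
$$
Thus [11, Corollary 3.11] is false as stated. The iteration bound in [11, Theorem 3.10], and hence the count of arithmetic operations, is unaffected.

We then examine three possible remedies. Policy iteration steps restore polynomial size exactly when the gaps between them are bounded. A different representation of numbers could help only by giving a faster algorithm for PosSLP, the problem of deciding the sign of an arithmetic circuit [1]. Rounding does work, and the rounded method matches the order of Scherrer's iteration bound for policy iteration [19].

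Section 2 collects background, and Section 3 proves the lower bound. Section 4 gives the matching upper bound and treats the first two remedies. Section 5 analyzes the rounded method, and Section 6 works out a four-state example.

### 1.1. Notation

We write $\log$ for the base-two logarithm. The *length* of a rational $p/q$ in lowest terms is $\operatorname{len}(p/q):=\lceil\log(|p|+1)\rceil+\lceil\log(q+1)\rceil+1$. The *size* $L$ of an MDP is the total length of its costs, transition probabilities and discount factor. These are the conventions of [11]. The probability simplex over the actions is $\Delta_{|\mathcal A|}$, and $[z]_+:=\max\{z,0\}$.

## 2. Markov decision processes, policy mirror descent, and step size rules

Consider an unregularized MDP $(\mathcal S,\mathcal A,\mathcal P,c,\gamma)$ with rational data and $\gamma\in(0,1)$. Put $n:=|\mathcal S|$ and $H:=(1-\gamma)^{-1}$. The value functions of a policy $\pi$ satisfy
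$$
Q^\pi(s,a)=c(s,a)+\gamma\sum_{s'}\mathcal P(s'|s,a)V^\pi(s'),\qquad V^\pi(s)=\langle Q^\pi(s,\cdot),\pi(\cdot|s)\rangle .
$$
Costs are minimized. Let $\pi^*$ be an optimal policy with value functions $V^*$ and $Q^*$, and define
$$
A^*(s,a):=Q^*(s,a)-V^*(s)\ge0,\qquad e(\pi):=\max_s\,[V^\pi(s)-V^*(s)].
$$

### 2.1. Performance difference and the advantage gap

Let $\kappa_s^\pi$ be the discounted state visitation distribution of $\pi$ started at $s$, so that $\kappa_s^\pi(s)\ge1-\gamma$. The performance difference lemma [12], [11, Lemma 2.1] states that
$$
V^{\pi'}(s)-V^\pi(s)=H\sum_{s'}\kappa_s^{\pi'}(s')\,\langle Q^\pi(s',\cdot),\pi'(\cdot|s')-\pi(\cdot|s')\rangle. \tag{2.1}
$$
Comparing a policy with $\pi^*$ gives
$$
\max_s\,\langle A^*(s,\cdot),\pi(\cdot|s)\rangle\le e(\pi)\le H\max_s\,\langle A^*(s,\cdot),\pi(\cdot|s)\rangle. \tag{2.2}
$$
The advantage gap function is $g^\pi(s):=V^\pi(s)-\min_aQ^\pi(s,a)$. For iterates $\pi_t$, write $G_t:=\max_sg^{\pi_t}(s)$ and $e_t:=e(\pi_t)$. By [11, Proposition 2.2],
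$$
G_t\le e_t\le HG_t. \tag{2.3}
$$

### 2.2. The PMD update and bounded steps

Let $D$ be the Bregman distance of a function $\omega$. PMD starts from the uniform policy $\pi_0$ and sets
$$
\pi_{t+1}(\cdot|s)=\operatorname*{argmin}_{p\in\Delta_{|\mathcal A|}}\big\{\eta_t\langle Q^{\pi_t}(s,\cdot),p\rangle+D(\pi_t(\cdot|s),p)\big\},\qquad s\in\mathcal S.
$$
Step $t$ is *finite* if $0<\eta_t<\infty$. It is *greedy* if $\eta_t=\infty$. In that case $\pi_{t+1}$ is the greedy policy of $\pi_t$, which selects the first minimizer of $Q^{\pi_t}(s,\cdot)$ at each state. No step increases $e_t$ [11, Lemma 3.2], and a greedy step gives $e_{t+1}\le\gamma e_t$ [19]. *Euclidean* PMD uses $\omega=\frac12\|\cdot\|_2^2$.

Our instances have $\mathcal A=\{0,1\}$. For these, define
$$
x_s:=\pi(1|s),\qquad d_s:=Q^\pi(s,0)-Q^\pi(s,1).
$$
We assume that $\varphi(x):=\omega(1-x,x)$ is continuous and 1-strongly convex on $[0,1]$. For a run to be defined, $\varphi$ must also have a derivative, one-sided at the endpoints, wherever a finite step starts. This covers the Euclidean distance, as well as the KL divergence in runs without greedy steps.

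A finite step replaces $x_s$ by $\Phi(x_s,\eta_td_s)$, where
$$
\Phi(x,\xi):=\operatorname*{argmin}_{x'\in[0,1]}\{\varphi(x')-(\varphi'(x)+\xi)x'\}.
$$
Strong convexity makes $\Phi(x,\cdot)$ nondecreasing and 1-Lipschitz. Since the objective has derivative $-\xi$ at $x$,
$$
\Phi(x,0)=x,\qquad 0<\Phi(x,\xi)-x\le\xi\quad\text{if }\xi>0\text{ and }x<1. \tag{2.4}
$$
In the Euclidean case, $\Phi(x,\xi)$ is $x+\xi/2$ clipped to $[0,1]$.

The method of [11, Theorem 3.10] is Euclidean PMD run in rounds of $NT+1$ steps, where
$$
N:=\lceil4H\rceil,\qquad T:=\lceil\log(n^3|\mathcal A|H^2)\rceil+1.
$$
In the round that starts at iteration $r$, it uses
$$
\eta_t=\frac{2^{t+1}}{HG_r}\quad(r\le t<r+NT),\qquad\eta_{r+NT}=\infty. \tag{2.5}
$$
It finds an optimal policy within $n(|\mathcal A|-1)$ rounds.

A lower bound must restrict the step sizes somehow. From a deterministic or uniform policy, a Euclidean step of size $2^{\operatorname{poly}(L)}$ puts all mass on greedy actions, and so imitates policy iteration. We use a restriction that is invariant under scaling of the costs.

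**Definition 2.1.** Step $t$ is *$B$-bounded* if it is finite and $\eta_te_t\le2^B$.

By (2.3) and monotonicity, every step with $0<\eta_t\le2^B/(H\min_{\tau\le t}G_\tau)$ is $B$-bounded. In particular, the first $NT$ steps of (2.5) are $NT$-bounded.

## 3. A lower bound on the length of PMD iterates

Our goal is to make PMD compute repeated powers without knowing its step sizes. We first show that the dependence of the advantages on the policy can be prescribed almost freely.

### 3.1. MDPs with prescribed advantages

Let $\mathcal S=\{0,\dots,n-1\}$ and $\mu:=\gamma/(4n^2)$.

**Lemma 3.1.** *For $1\le i,j<n$, let rationals $\bar x_i\in[0,1]$, $b_i\in[-1,1]$ and $M_{ij}\in[-2\mu,2\mu]$ be given. There is a two-action MDP, with costs in $[-1,1]$ and transition probabilities in $[\frac1{2n},\frac3{2n}]$, in which every policy satisfies*
$$
d_i=b_i+\sum_{j\ge1}M_{ij}y_j\quad(1\le i<n),\qquad\text{where } y_j:=(x_j-\bar x_j)d_j. \tag{3.1}
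$$

*Proof.* Put $M_{i0}:=-\sum_{j\ge1}M_{ij}$, and let $\bar x_0$, $b_0$ and row $0$ of $M$ be zero. Every row of $M$ now sums to zero, and every entry is at most $\gamma/(2n)$ in absolute value. Therefore
$$
c(i,a):=(\bar x_i-a)b_i,\qquad\mathcal P(j|i,a):=\frac1n+\frac{a-\bar x_i}{\gamma}M_{ij}
$$
define an MDP with the stated bounds. With $\bar V:=n^{-1}\sum_jV^\pi(j)$,
$$
Q^\pi(i,a)=\gamma\bar V-(a-\bar x_i)\Big[b_i-\sum_{j\ge0}M_{ij}V^\pi(j)\Big].
$$
So the bracket equals $d_i$, and averaging over $a$ gives $V^\pi(i)=\gamma\bar V-y_i$. Substitute this into the bracket. The zero row sums remove $\bar V$, and $y_0=0$, which leaves (3.1). ∎

We call $\bar x_i$ the *base* of state $i$ and $y_i$ its *output*. A *signal* is an affine function of the outputs. State $i$ is *driven* by the signal on the right side of (3.1). An MDP is thus specified by giving each state a base and a driving signal.

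Along a run, $\sigma(t)$ denotes the value of a signal $\sigma$ at $\pi_t$, and likewise for $x_i(t)$, $d_i(t)$ and $y_i(t)$. We say $\sigma$ is *$\tau$-quiet* if $\sigma(t)=0$ for all $t<\tau$.

### 3.2. A clock and a multiplier

Fix integers $t_0\ge0$ and $k,B\ge1$, and a set $\mathcal G\subseteq\{0,\dots,t_0-1\}$. Put $K:=t_0+k$. A run is *admissible* if its greedy steps before $t_0$ are exactly those in $\mathcal G$ and its steps $t_0,\dots,K-1$ are $B$-bounded. The step sizes are otherwise arbitrary and may depend on the whole MDP. Below we consider admissible runs at times $t\le K$.

Let $\iota_\tau:=1/2$ if no greedy step precedes time $\tau$, and $\iota_\tau:=0$ otherwise. By (2.4) and the tie-breaking rule,
$$
x_i(\tau)=\iota_\tau\quad\text{whenever state }i\text{ is driven by a }\tau\text{-quiet signal}. \tag{3.2}
$$
For $t_0\le\tau\le K$ the value $\iota_\tau$ is constant, and we denote it by $\iota$. Set
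$$
\delta:=\tfrac12(\mu/2)^{K+1},\qquad\varepsilon:=2^{-2B-3}\delta.
$$

The *clock* consists of states $s_0,\dots,s_{K+1}$ and the signals $\chi_0:=1$ and $\chi_{j+1}:=\mu y_{s_j}$ for $j\le K$. For $j\le K$, state $s_j$ has base $\iota_j$ and is driven by $\chi_j$. State $s_{K+1}$ has base $1/2$ and is driven by $\chi_{K+1}-\delta$. As in the chain of [10], information advances by one state per iteration.

**Lemma 3.2.** *Each $\chi_j$ is $j$-quiet, and $0<\chi_j(t)\le1$ for $j\le t\le K$. For every $t\le K$, we have $e_t\ge\delta/2$ and the greedy policy of $\pi_t$ is not optimal.*

*Proof.* The first claim holds for $j=0$. Suppose it holds for $j$. Then $d_{s_j}(t)=0$ for $t<j$, and $x_{s_j}(j)=\iota_j$ by (3.2). Hence $y_{s_j}(t)=0$ for $t\le j$. From time $j$ on we have $d_{s_j}>0$. So step $j$ strictly increases $x_{s_j}$ and later steps do not decrease it, whether they are finite or greedy. This proves the claim for $j+1$.

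Next evaluate the signals at $\pi^*$. If $\chi_j>0$ there, then optimality forces $x_{s_j}=1$, so $\chi_{j+1}=\mu(1-\iota_j)\chi_j\ge\mu\chi_j/2$. By induction $\chi_{K+1}\ge2\delta$ at $\pi^*$, which means $A^*(s_{K+1},0)\ge\delta$.

Along the run, however, $d_{s_{K+1}}(t)=-\delta$ for all $t\le K$. The non-optimal action $0$ is therefore the unique greedy action at $s_{K+1}$, and it keeps probability at least $1/2$. Now apply (2.2). ∎

All states other than state $0$ and the clock are *work states*, and they have base $\iota$. A signal is *basic* if it is some $\varepsilon\chi_j$, or if it is a linear combination of outputs of work states with coefficients in $\{0,\pm\mu\}$. Each work state will be driven by a basic signal or by a sum of two, so Lemma 3.1 applies. Unused work states are driven by $0$.

Let $W$ be the largest value of $|d_i(t)|$ over the work states. Since $|y_i|\le|d_i|$, we have $W\le2\varepsilon+2\mu nW\le2\varepsilon+W/2$, so $W\le4\varepsilon$. Lemma 3.2 shows that the $B$-bounded steps satisfy $\eta_t\le2^{B+1}/\delta$. Hence, for $t_0\le t<K$ and every work state $i$,
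$$
\eta_t|d_i(t)|\le4\varepsilon\eta_t\le2^{-B}. \tag{3.3}
$$

Given basic signals $\sigma$ and $\rho$, take two new work states $u$ and $v$. Drive $u$ by $\sigma$ and $v$ by $\sigma+\rho$, and define the basic signal
$$
\sigma\otimes\rho:=\mu(y_v-y_u).
$$
We call this pair a *multiplier*. Every occurrence of $\otimes$ uses a new pair.

**Lemma 3.3.** *Let $t_0\le\tau<K$. If $\sigma$ is $\tau$-quiet and $\rho$ is $(\tau+1)$-quiet, then $\sigma\otimes\rho$ is $(\tau+1)$-quiet. Moreover, with $w:=\Phi(\iota,\eta_\tau\sigma(\tau))-\iota$,*
$$
x_u(\tau+1)=\iota+w,\qquad(\sigma\otimes\rho)(\tau+1)=\mu w\,\rho(\tau+1).
$$

*Proof.* Both states have $d=0$ before time $\tau$, and by (3.2) both are at their base at time $\tau$. So both outputs vanish for $t\le\tau$. At time $\tau$ both states have $d=\sigma(\tau)$, so both move to $\iota+w$. At time $\tau+1$ we therefore have $y_v-y_u=w(d_v-d_u)=w\rho$. ∎

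We will never need the value of $\sigma\otimes\rho$ after time $\tau+1$. This is what makes the construction independent of the step sizes.

### 3.3. Growth under arbitrary bounded step sizes

We can now prove the main result.

**Theorem 3.4.** *Let $\gamma,t_0,k,B,\mathcal G$ be as above, and let $m\ge2$ and $n\ge t_0+(2m+1)k+3$ be integers. There is an $n$-state, two-action MDP with costs in $[-1,1]$, transition probabilities in $[\frac1{2n},\frac3{2n}]$, and size*
$$
L=O\big(n^2[B+K(\log n+\operatorname{len}(\gamma))]\big),
$$
*such that every admissible run, with any Bregman distance as in subsection 2.2, has the following properties.*

*(a) For $t\le K$, neither $\pi_t$ nor its greedy policy is optimal.*

*(b) Some entry $x$ of $\pi_K$ satisfies $0<x-\iota\le2^{-Bm^{k-1}}$. If $x$ is rational, then $\operatorname{len}(x)\ge Bm^{k-1}$.*

*Proof.* Write $\tau_j:=t_0+j$. Define $\sigma_0:=\varepsilon\chi_{t_0}$ and, for $0\le j<k$,
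$$
\sigma_{j+1}:=\sigma_j\otimes\big(\sigma_j\otimes\cdots(\sigma_j\otimes\varepsilon\chi_{\tau_{j+1}})\cdots\big),
$$
with $m$ occurrences of $\otimes$. Together with state $0$ and the clock, this uses $1+(K+2)+2mk\le n$ states. Each number in the MDP has length $O(\operatorname{len}(\varepsilon)+\log n+\operatorname{len}(\gamma)+B)$, which gives the bound on $L$. Part (a) is Lemma 3.2.

Let $w_j:=\Phi(\iota,\eta_{\tau_j}\sigma_j(\tau_j))-\iota$ for $0\le j<k$. By induction on $j$, applying Lemma 3.3 $m$ times at each stage, $\sigma_{j+1}$ is $\tau_{j+1}$-quiet and
$$
\sigma_{j+1}(\tau_{j+1})=(\mu w_j)^m\,\varepsilon\chi_{\tau_{j+1}}(\tau_{j+1}).
$$
The clock factor lies in $(0,1]$, and $0<\sigma_0(\tau_0)\le\varepsilon$. So (2.4) and (3.3) give
$$
0<w_0\le2^{-B},\qquad0<w_{j+1}\le w_j^m\quad(0\le j<k-1).
$$
Thus $0<w_{k-1}\le2^{-Bm^{k-1}}$. By Lemma 3.3, $x:=\iota+w_{k-1}$ is an entry of $\pi_K$. If $x$ has denominator $q$, then $w_{k-1}\ge1/(2q)$ because $\iota\in\{0,1/2\}$. Hence $\operatorname{len}(x)\ge1+\log q\ge Bm^{k-1}$. ∎

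For runs without greedy steps, take $t_0=0$, $m=2$ and $k=\lfloor(n-3)/5\rfloor$. Constant step sizes, geometrically increasing ones [20], and those of [11, Theorems 3.4 and 3.5] are all $O(n)$-bounded during these $k$ steps. Each therefore needs $2^{\Omega(n)}$ bits before it finds an optimal policy. Here $x$ lies next to $1/2$, so a floating-point representation needs as many digits. Poor mixing plays no role, since all transition probabilities are within a factor of two of uniform.

**Remark 3.5.** The theorem also holds for projected policy gradient with a uniform initial distribution. That method is the Euclidean update with step size $\eta_t\kappa_t(j)$ at state $j$, where $\kappa_t:=n^{-1}\sum_s\kappa_s^{\pi_t}$. The weights lie in $(0,1]$, so we only need the states of the multipliers at a stage to have equal weights when they first move. The flow equations of our MDP read
$$
\kappa_t(j)=\frac1n+\sum_i\kappa_t(i)\,(x_i(t)-\bar x_i)M_{ij}.
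$$
If a work state $j$ first moves at step $\tau$, then every $i$ with $M_{ij}\ne0$ is still at its base at time $\tau$. So $\kappa_\tau(j)=1/n$, as required.

## 4. Consequences for strongly-polynomial runtime

From here on we use the Euclidean distance, for which rational step sizes give rational iterates.

### 4.1. Bit complexity of the advantage gap step size

The next lemma shows that the growth factor in Theorem 3.4 is optimal, up to a factor $1+o(1)$ in the exponent, when $k\to\infty$ and $k=n^{o(1)}$.

**Lemma 4.1.** *Suppose $\pi_r$ is uniform or deterministic, and the next $k$ steps are finite with rational step sizes of length at most $\Lambda$. Then the least common denominator $q_{r+k}$ of the entries of $\pi_{r+k}$ satisfies*
$$
\log q_{r+k}\le(n+1)^k(\Lambda+5L^2).
$$

*Proof.* Let $q_t$ be the least common denominator of $\pi_t$, and let $R_0\le2^L$ be the product of the denominators in the data. Multiplying the linear system for $V^{\pi_t}$ by $R_0q_t$ makes it integral, with rows of $\ell_1$ norm at most $2R_0q_t$. Its determinant $Z$ therefore satisfies $|Z|\le(2R_0q_t)^n$. By Cramer's rule, $R_0ZQ^{\pi_t}$ is integral.

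The projection of a vector $z$ onto the simplex has entries $[z_a-\lambda]_+$, where $\lambda=(\sum_{a\in I}z_a-1)/|I|$ and $I$ is the support of the projection. Hence
$$
q_{t+1}\le|\mathcal A|!\;2^\Lambda q_tR_0(2R_0q_t)^n.
$$
With $\beta:=\Lambda+4L^2$, this gives $\log q_{t+1}+\beta\le(n+1)(\log q_t+\beta)$. Finally, $\log q_r\le L$. ∎

**Corollary 4.2.** *Fix $\gamma$ and consider PMD with the step size (2.5). For every large $n$, there is an $n$-state, two-action MDP of size $O(n^2\log^2n)$ on which $\pi_{NT}$ has an entry of length at least*
$$
n^{(3N-o(1))\log n},
$$
*and no iterate or greedy policy up to that time is optimal. Conversely, on every two-action MDP, all entries of all iterates have length at most $n^{(3N+o(1))\log n}\operatorname{poly}(L)$.*

*Proof.* We have $NT=(3N+o(1))\log n$. For the lower bound, apply Theorem 3.4 with $t_0=0$, $k=B=NT$ and $m=\lfloor(n-k-3)/(2k)\rfloor=n^{1-o(1)}$.

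For the upper bound, each round starts from a uniform or deterministic policy, so $G_r$ has length $\operatorname{poly}(L)$. The number of iterations is polynomial, so the finite step sizes have length $\operatorname{poly}(L)$ too. Apply Lemma 4.1 to each round. ∎

So for every fixed discount factor, the method uses superpolynomial space in the model of [11]. By Theorem 3.4(a), stopping as soon as the greedy policy is optimal does not avoid this. The lower bound arises in the first round, so it does not depend on how greedy steps break ties.

### 4.2. How often greedy steps are needed

A natural repair is to take greedy steps more often. Fix $\gamma$ and a set $\mathcal G\subseteq\mathbb N$ of greedy times that does not depend on the instance. We call a rule for the remaining, finite steps *moderate* if it satisfies two conditions.

1. It computes $\eta_t$ in strongly-polynomial time from the MDP, from $t$ in unary, and from the iterates since the last greedy step.
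2. For some integer constant $C\ge1$, step $t$ is always $(n|\mathcal A|+t)^CL^{1-1/C}$-bounded.

The second condition allows far larger steps than (2.5), including steps tuned to the length of the data. The method stops once an iterate or its greedy policy is optimal.

**Theorem 4.3.** *Exact PMD with a moderate rule is strongly-polynomial if and only if the intervals of $\mathbb N\setminus\mathcal G$ have bounded length. Otherwise the size of its iterates is not bounded by any polynomial in $L$.*

*Proof.* Suppose the lengths are unbounded. Fix $k$, and choose $t_0$ such that $\mathcal G$ misses $\{t_0,\dots,t_0+k-1\}$. For large $n$, apply Theorem 3.4 with the greedy times before $t_0$, with $m=\lfloor n/(3k)\rfloor$, and with $B=n^{C(2C+3)}$. Then $L\le n^3B$, and for $t\le n$,
$$
(2n+t)^CL^{1-1/C}\le n^{2C+3}B^{1-1/C}=B.
$$
The run is therefore admissible. It produces an entry of length at least $\lfloor n/(3k)\rfloor^{k-1}$ on an input of size at most $n^{2C^2+3C+3}$. Since $k$ is arbitrary and $C$ is fixed, no polynomial bound holds.

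Now suppose the lengths are bounded. We use the elimination argument of [9, 19, 21]. By (2.2), a non-optimal deterministic iterate $\pi_t$ uses a pair with $A^*(s,a)\ge e_t/H$. After $\lfloor H\ln H\rfloor+1$ further greedy steps the error is below $e_t/H$, and by (2.2) no later deterministic iterate uses that pair. So $O(n|\mathcal A|)$ iterations suffice for fixed $\gamma$.

Each iteration consists of a linear solve, a step size computation and $n$ projections, all of which are strongly-polynomial in their inputs [8]. Every iterate arises from a uniform or deterministic policy through a bounded number of iterations. Hence all numbers have length $\operatorname{poly}(L)$. ∎

### 4.3. Other representations of numbers

One might store the iterates implicitly and extract only the deterministic policy that ends each round. We now show that such an implementation would decide the signs of arithmetic circuits.

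A *straight-line program* of length $\ell$ sets $z_0=1$ and defines each of $z_1,\dots,z_\ell$ as the sum, difference or product of two earlier terms. PosSLP asks whether $z_\ell>0$ [1]. Direct evaluation takes time $2^{O(\ell)}$, and we know of no $2^{o(\ell)}$ algorithm. Replacing $z_\ell$ by $2z_\ell-1$, we may assume the output is nonzero. We may also lengthen a program by repeatedly multiplying its output by $z_0$.

**Lemma 4.4.** *Let $h,k,B\ge1$ and $n\ge6hk^24^h$. From a straight-line program of length $hk$, one can construct, in time $\operatorname{poly}(n,B,\operatorname{len}(\gamma))$, an $n$-state, two-action MDP and a state $s$ with the following property. In every Euclidean run whose first $k$ steps are $B$-bounded, $d_s(k)$ is a positive multiple of $z_{hk}$.*

*Proof.* Call a formula over $+,-,\times$ *homogeneous* if its leaves are variables and the two operands of each sum or difference have the same formal degree. Each of $z_0,\dots,z_{j+1}$ is given by a homogeneous formula of degree two, with at most four leaves, in $z_0,\dots,z_j$. Indeed, it has one of the forms $z_iz_0$, $z_iz_{i'}$ or $z_iz_0\pm z_{i'}z_0$. Composing $h$ times, each $z_i$ with $i\le h(t+1)$ is given by a homogeneous formula $F_{t,i}$ in $z_0,\dots,z_{ht}$, of degree $2^h$ and with at most $4^h$ leaves.

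Use the clock with $t_0=0$. For $t=0,\dots,k$, we construct basic $t$-quiet signals $\sigma_{t,i}$, $0\le i\le ht$, such that
$$
\sigma_{t,i}(t)=\lambda_tz_i
$$
for some $\lambda_t>0$ that may depend on the run but not on $i$. Start with $\sigma_{0,0}:=\varepsilon\chi_0$.

Suppose the signals for time $t<k$ are given. For a basic $(t+1)$-quiet signal $\rho$ and a formula $F$ in variables $X_0,\dots,X_{ht}$, define $F[\rho]$ recursively by
$$
X_i[\rho]:=\sigma_{t,i}\otimes\rho,\qquad(F\pm F')[\rho]:=F[\rho]\pm F'[\rho],\qquad(F\times F')[\rho]:=F[F'[\rho]].
$$
Different leaves use different work states, so $F[\rho]$ is basic. By (3.3) no work state is clipped, so the number $w$ in Lemma 3.3 equals $\eta_t\lambda_tz_i/2$ at a leaf $X_i$. Induction on a homogeneous formula $F$ now shows that $F[\rho]$ is $(t+1)$-quiet and
$$
F[\rho](t+1)=(\mu\eta_t\lambda_t/2)^{\deg F}\,F(z_0,\dots,z_{ht})\,\rho(t+1).
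$$
Set $\sigma_{t+1,i}:=F_{t,i}[\varepsilon\chi_{t+1}]$. The required identity holds with
$$
\lambda_{t+1}=(\mu\eta_t\lambda_t/2)^{2^h}\varepsilon\chi_{t+1}(t+1)>0.
$$
Finally, let $s$ be a work state driven by $\sigma_{k,hk}$. The number of states used is at most $2k(hk+1)4^h+k+4\le6hk^24^h$. ∎

**Theorem 4.5.** *Consider the problem of computing, for a given two-action MDP, the deterministic policy $\pi_{NT+1}$ produced by the step size (2.5).*

*(a) It can be solved in time $\operatorname{poly}(L,H)$ if and only if PosSLP is in P.*

*(b) Fix any rational $\gamma\in(0,1)$. If the problem can be solved in time $L^{o(\log L)}$ for this $\gamma$, then PosSLP can be solved in time $2^{o(\ell)}$. Time $\operatorname{poly}(L)$ would give $2^{O(\sqrt\ell)}$.*

*Proof.* Apply Lemma 4.4 with $k=B=NT$, after padding the program to length $hk$. The greedy step at time $NT$ then selects action $1$ at $s$ exactly when the output is positive. It remains to choose the parameters so that $hk\ge\ell$ and $n\ge6hk^24^h$ for large $\ell$.

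For (a), take $h=1$, $\gamma=1-1/\ell$ and $n=\ell^3$. Then $\ell\le k=O(\ell\log\ell)$, so both conditions hold, and $L$ and $H$ are polynomial in $\ell$. Conversely, one round takes $\operatorname{poly}(L,H)$ arithmetic operations and comparisons. As in [1], store each number as a quotient of two straight-line programs and decide each comparison with PosSLP.

For (b), take $h=\lceil\sqrt\ell\,\rceil$ and $n=8^h$. Then $h\le k=O(h)$, so both conditions hold, and $L=2^{O(\sqrt\ell)}$. ∎

If PosSLP needs exponential time, the order $n^{\Theta(\log n)}$ in Corollary 4.2 is therefore optimal for every implementation that reproduces the first round's output. Computations have been embedded before in value iteration [3], online gradient descent [4] and backpropagation [6]. Lemma 4.4 differs in that one fixed MDP performs the computation under all bounded step sizes.

## 5. A strongly-polynomial PMD with rounding

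The remaining option is to leave the exact trajectory. We show that this recovers the conclusion sought in [11] without greedy steps. Fix a rational $\theta>0$, which may be small, and put
$$
\Gamma:=H(1+2/\theta),\qquad J:=\lceil2\Gamma\rceil.
$$
Let $R\ge2|\mathcal A|J$ be a multiple of $|\mathcal A|$.

**Algorithm 5.1** (Rounded PMD). Start from the uniform policy. For $t=0,1,\dots$:

1. Compute $Q^{\pi_t}$ and $G_t$. If $G_t=0$, return $\pi_t$. Otherwise set $\eta_t:=\theta/\min_{\tau\le t}G_\tau$.
2. At each state $s$, let $p$ be the projection of $\pi_t(\cdot|s)-\eta_tQ^{\pi_t}(s,\cdot)$ onto $\Delta_{|\mathcal A|}$, and let $a^\circ$ minimize $Q^{\pi_t}(s,\cdot)$.
3. Set $\pi_{t+1}(a|s):=\lfloor Rp_a\rfloor/R$ for $a\ne a^\circ$, and give the remaining mass to $a^\circ$.

Rounding toward $a^\circ$ preserves monotonicity, which lets us adapt the telescoping argument of [11, Theorem 3.3].

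**Lemma 5.1.** *The iterates of Algorithm 5.1 satisfy $e_{t+1}\le e_t$ and $e_{t+J}\le e_t/2$ whenever these iterates exist.*

*Proof.* Fix a state, omit it from the notation, and let $D_t:=\frac12\|\pi_t-\pi^*\|_2^2\le1$. The projection satisfies
$$
\eta_t\langle Q^{\pi_t},p-p'\rangle\le\tfrac12\|\pi_t-p'\|_2^2-\tfrac12\|p-p'\|_2^2\qquad\text{for all }p'\in\Delta_{|\mathcal A|}. \tag{5.1}
$$
Rounding gives $\langle Q^{\pi_t},\pi_{t+1}-p\rangle\le0$ and $\|\pi_{t+1}-p\|_1\le2|\mathcal A|/R\le1/J$. The latter implies $D_{t+1}\le\frac12\|p-\pi^*\|_2^2+1/J$.

Taking $p'=\pi_t$ in (5.1) shows that $\langle Q^{\pi_t},\pi_{t+1}-\pi_t\rangle\le0$ at every state. By (2.1),
$$
V^{\pi_{t+1}}-V^{\pi_t}\le\langle Q^{\pi_t},\pi_{t+1}-\pi_t\rangle\le0,
$$
which proves the first claim. Taking $p'=\pi^*$ then gives
$$
\langle Q^{\pi_t},\pi_t-\pi^*\rangle\le V^{\pi_t}-V^{\pi_{t+1}}+\eta_t^{-1}(D_t-D_{t+1}+1/J).
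$$
Sum this over $J$ steps starting at $t$. The step sizes are nondecreasing, and $\eta_t\ge\theta/e_t$ by (2.3). So the right sides sum to at most $e_t+2/\eta_t\le(1+2/\theta)e_t$. Averaging over $\kappa_s^{\pi^*}$ and using (2.1) and monotonicity yields $J[V^{\pi_{t+J}}(s)-V^*(s)]\le\Gamma e_t$ for every $s$. ∎

**Theorem 5.2.** *Algorithm 5.1 returns an optimal policy after at most $n(|\mathcal A|-1)(J\lceil\log\Gamma\rceil+1)$ updates. For fixed $\gamma$ and $\theta$, and $R=2|\mathcal A|J$, it is strongly-polynomial.*

*Proof.* If $\pi_t$ is not optimal, then (2.2) gives a pair with $\pi_t(a|s)>0$ and $A^*(s,a)\ge e_t/H$. Consider any update at a time $\tau\ge t+J\lceil\log\Gamma\rceil$. By Lemma 5.1, $e_\tau\le e_t/\Gamma$, so
$$
Q^{\pi_\tau}(s,a)-Q^{\pi_\tau}(s,a^\circ)\ge Q^*(s,a)-V^{\pi_\tau}(s)\ge A^*(s,a)-e_\tau\ge\frac{2e_\tau}\theta\ge\frac2{\eta_\tau}.
$$
The vector $z:=\pi_\tau(\cdot|s)-\eta_\tau Q^{\pi_\tau}(s,\cdot)$ thus has $z_a\le z_{a^\circ}-1$. Its projection is $[z-\lambda]_+$ with $z_{a^\circ}-\lambda\le1$, so $p_a=0$. Rounding keeps this entry at zero.

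Hence every $J\lceil\log\Gamma\rceil+1$ updates permanently remove a new pair with $A^*(s,a)>0$ from the support. There are at most $n(|\mathcal A|-1)$ such pairs, and by (2.3) the algorithm stops exactly at an optimal policy.

All iterates have common denominator $R$, so $Q^{\pi_t}$, $G_t$, $\eta_t$ and $p$ have length $\operatorname{poly}(L,\log R)$. Each floor can be computed by bisection with $O(\log R)$ comparisons. ∎

For $\theta=1$ the bound is $O(n|\mathcal A|H\log(2H))$, with $O(\log(|\mathcal A|H))$ bits per probability. It improves on the $O(n|\mathcal A|H\log(n|\mathcal A|H))$ iterations of [11] and has the same order as the bounds in [17, 19] for greedy methods.

The same proof gives the same iteration bound when the rounding is omitted. However, these step sizes satisfy $\eta_te_t\le\theta H$, so by Theorem 3.4 the unrounded method needs $2^{\Omega(n)}$ bits.

## 6. A numerical example

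Corollary 4.2 is asymptotic in $n$. We close with a small deterministic MDP that can be analyzed by hand.

Let $H\ge10$ be an integer and $\gamma=1-1/H$. Let $k:=NT$ for four states and two actions, and put
$$
r:=k+3,\qquad\zeta:=2^{-r}\,\frac{(1-\gamma/2)^2}{\gamma(1-\gamma)}.
$$

| State | Action 0: cost, next state | Action 1: cost, next state |
|---|---|---|
| 1 | $0$, state 1 | $0$, state 1 |
| 2 | $2(1-\gamma)$, state 1 | $0$, state 1 |
| 3 | $\zeta$, state 1 | $0$, state 3 |
| 4 | $\zeta/2$, state 1 | $0$, state 3 |

**Proposition 6.1.** *This MDP has size $O(k)$. Under the step size (2.5), $\pi_k(1|3)$ has length at least $2^k$, and for $t\le k$ neither $\pi_t$ nor its greedy policy is optimal.*

*Proof.* Since $\zeta\le2^{-r}H\le1-\gamma$, state 2 gives $G_0=1-\gamma$. Hence $\eta_t=2^{t+1}$ for $t<k$. At state 3,
$$
V^\pi(3)=\frac{(1-x_3)\zeta}{1-\gamma x_3},\qquad d_3=\frac{(1-\gamma)\zeta}{1-\gamma x_3}.
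$$
In terms of $w_t:=(1-\gamma x_3(t))/(1-\gamma/2)$, the unclipped update reads
$$
w_0=1,\qquad w_{t+1}=w_t-2^{t-r}/w_t.
$$
By induction, $w_t\ge1-\frac43\,2^{t-r}\ge\frac34$ for $t\le k$. Clipping would require $w_t<2/(H+1)$, so it does not occur.

Write $w_t=2^{-r}p_t/q_t$ for $t\ge1$, where $p_1=2^r-1$, $q_1=1$, and
$$
p_{t+1}=p_t^2-2^{t+r}q_t^2,\qquad q_{t+1}=p_tq_t.
$$
If $p_t$ and $q_t$ are odd and coprime, then so are $p_{t+1}$ and $q_{t+1}$. So $w_t$ has denominator exactly $2^rq_t$.

From $w_t\ge1/2$ we get $p_t\ge2^{r-1}q_t$, and hence $2^{r-1}q_{t+1}\ge(2^{r-1}q_t)^2$. The denominator of $w_k$ thus has logarithm at least $(k+2)2^{k-1}$. It is at most $H+1$ times the denominator of $x_3(k)$, and $\log(H+1)\le k$. This proves the length bound.

Finally, $d_3(t)=2\zeta/((H+1)w_t)<\zeta/2$. So $Q^{\pi_t}(4,1)=\zeta-d_3(t)>\zeta/2$, whereas $Q^*(4,1)=0$. Thus $\pi_t$ is not optimal, and its greedy policy takes the non-optimal action $0$ at state 4. ∎

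For $\gamma=0.9$ we have $N=40$, $T=15$ and $\zeta=\frac{121}{36}\,2^{-603}$. The input has fewer than $1{,}400$ bits, while the $600$th iterate has more than $2^{600}$.

## 7. Conclusion

A finite PMD step can multiply the length of the iterate by nearly the number of states, and no choice of bounded step sizes prevents this from compounding. The advantage gap method of [11] is therefore quasi-polynomial and no better, and exact Euclidean PMD with a moderate rule is strongly-polynomial only when policy iteration steps recur at bounded intervals. Rounding removes the obstacle along with the need for those steps. Our strongly-polynomial method relies on the Euclidean projection setting probabilities exactly to zero, and we have not addressed rounding for other Bregman distances.
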